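\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dmax}{d_{\max}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\allowdisplaybreaks[4]
\sloppy
\title{Strong Converses for ISAC with $\beta$-Mixing States:\\ A Zero-Error Criterion on the Echo}
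\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study strong converses for integrated sensing and communication (ISAC) when the state has memory and the transmitter may adapt its inputs to the echoes. Alphabets are finite, and the state is a stationary process that the inputs do not affect. Call the echo channel \emph{overlapping} if no input lets the radar tell two states apart with certainty. For every $\beta$-mixing state and every overlapping echo, we prove that the (multi-letter) rate-distortion region is the same for all decoding-error probabilities $\epsilon$ and excess-distortion probabilities $\delta$ with $\epsilon+\delta<1$. This holds for bi-static radar, for mono-static radar, and for any quantized feedback in between. If the state is moreover an irreducible aperiodic Markov chain, the probability of success decays exponentially outside the region. The criterion on the echo is exact: every other echo channel violates the strong converse for some one-dependent Markov state with one extra bit that does not affect the echo. Also, $\beta$-mixing cannot be relaxed to mixing in the sense of ergodic theory. For Stein's exponent against a Markov alternative with positive transition probabilities, we prove two further strong converses. The mono-static one holds for $\epsilon+\delta<1$, under the assumptions above and for distinguishable hypotheses. The bi-static one holds for any echo and any weakly mixing state when $2\epsilon+\delta<1$, and this range cannot be enlarged.
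\end{abstract}

\section{Introduction}
In integrated sensing and communication (ISAC), one waveform carries data to a receiver and also probes the environment. The probed quantities, such as the position or reflectivity of a target, usually persist over many symbols. This is the reason for tracking: an echo received now says something about later states, and a transmitter that sees it can choose better inputs.

Most information-theoretic results on ISAC concern a state that is either independent and identically distributed (i.i.d.) \cite{KCK,AKWC} or constant \cite{WJ,CWEB}. Ahmadipour, Wigger, and Shamai \cite{AWS} proved a strong converse for i.i.d.\ states and a bi-static radar, which knows the inputs but does not influence them. They showed that the rate-distortion region does not depend on the permitted probabilities $\epsilon$ of decoding error and $\delta$ of excess distortion, provided that $\epsilon+\delta<1$. They also considered Stein's exponent, and they named mono-static (closed-loop) systems and systems with memory as open directions. Two detection exponents were later treated in \cite{IZS}. Sturma and Wigger \cite{SW} closed the loop for i.i.d.\ states, when the echo is the receiver's output or a degraded version of it.

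For states with memory, vanishing-error formulas are given in \cite{COSL,NWSP}. For communication alone, the strong converse for indecomposable finite-state channels without feedback is classical \cite{Wolf}. With feedback, there are multi-letter capacity formulas \cite{PWG,Kim} and an information-spectrum reformulation of the strong converse \cite{LE}. We know of no strong converse for ISAC with a time-varying state that has memory.

Memory creates an obstacle that is absent from \cite{AWS,SW}. A terminal may guess the state once and then use the echoes to keep that guess alive for the entire block. The guess is right with constant probability, and it can then improve the performance by a constant. This can happen even if states two steps apart are independent. Fast mixing of the state is therefore not enough.

We determine exactly which echo channels rule this out. An echo channel is \emph{overlapping} if, for each input, the channel from state to echo has zero-error capacity zero. Our results, all for finite alphabets and stationary states unaffected by the inputs, are as follows.
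\begin{itemize}
\item If the state is $\beta$-mixing and the echo is overlapping, the rate-distortion strong converse holds for $\epsilon+\delta<1$, whichever function of the echo is fed back (Theorem~\ref{th:main}). No Markov property and no mixing rate is required. For irreducible aperiodic Markov states this strong converse is exponential (Corollary~\ref{cor:markov}).
\item Every non-overlapping echo channel occurs in a system with a one-dependent Markov state that has no strong converse. Moreover, the strong converse can fail for an overlapping echo and a state that is a stationary coding of an i.i.d.\ sequence (Theorem~\ref{th:sharp}).
\item For Stein's exponent against a Markov alternative with positive transitions, the mono-static strong converse holds for $\epsilon+\delta<1$, under the assumptions of Theorem~\ref{th:main} and for distinguishable hypotheses. The bi-static one needs only weak mixing, but requires $2\epsilon+\delta<1$ (Theorem~\ref{th:stein}). This restriction is needed already for i.i.d.\ states, which corrects the range stated in \cite[Th.~2]{AWS}.
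\end{itemize}
The regions are multi-letter and their achievability is standard. The new results are the converses and their limits of validity.

Like \cite{AWS,SW}, we condition on the event that the code succeeds, following \cite{GE,TW,HWS}. With memory, this yields a bound for a transmitter that knows the past of the state, and it does not control a radar that uses the whole block. Three further steps are needed. We show that the state keeps mixing \emph{given the echoes}, uniformly over all adaptive encoders. We deduce that a sliding-window radar is nearly optimal with high probability. Finally, we remove the transmitter's knowledge of the past by rejection sampling over the channel itself.

The first two steps have precedents in filtering theory. For uncontrolled observations with positive densities, conditional mixing was proved by van Handel \cite{vH09} and by Tong and van Handel \cite{TvH}. Our Lemma~\ref{lem:mix} is a quantitative finite-alphabet version that allows control and zeros. Its proof is a strong data-processing argument, see \cite{PW}. Pathwise optimality of causal decisions from uncontrolled noisy data was studied by Weissman and Merhav \cite{WM}, and was tied to conditional mixing in \cite{vH14}. The chain used in Theorem~\ref{th:sharp}(a) is \cite[Example~1.3]{vH14}.

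\textit{Notation:} Logarithms are binary. We write $X_i^j=(X_i,\ldots,X_j)$ and $X^j=X_1^j$, and $S_{\le t}$, $S_{>t}$ for the two halves of a two-sided sequence. The total variation distance, with values in $[0,1]$, is $\|\cdot\|$. If two laws of $(U,V)$ have the same $U$-marginal and are at distance at most $\eta$, then a maximal coupling and Fano's inequality give
\begin{equation}\label{eq:fano}
|H(V|U)-H'(V|U)|\le \eta\log|\mathcal V|+1 .
\end{equation}

\section{Mixing State and Average Distortion as a Sensing Measure}\label{sec:dist}

The state $(S_t)_{t\in\mathbb Z}$ is a stationary process with law $\sP$. It is \emph{$\beta$-mixing} if
\begin{equation}
\beta(g):=\big\|\sP_{S_{\le0}S_{>g}}-\sP_{S_{\le0}}\times\sP_{S_{>g}}\big\|\to0
\end{equation}
as $g\to\infty$. Irreducible aperiodic Markov chains, functions of such chains, and quantized Gauss--Markov processes are examples \cite{Bradley}.

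The message $M$ is uniform on $\lceil2^{nR}\rceil$ values, $R\ge0$, and independent of the state. Given $M$, all states, and all earlier outputs, the receiver's output $Y_t$ and the echo $Z_t$ have law $W(y,z|X_t,S_t)$. We use $W$ for the marginals too. The transmitter (Tx) sees $F_t=f(Z_t)$ for a fixed map $f$, and sends
\begin{equation}
X_t=\phi^{(n)}_t(M,F^{t-1}).
\end{equation}
A constant $f$ gives the bi-static model of \cite{AWS}, and the identity gives the mono-static model. The receiver (Rx) outputs $\hat M=\psi^{(n)}(Y^n)$. The radar outputs $\hat S^n=h^{(n)}(X^n,Z^n)$ and incurs the distortion
\begin{equation}
\dist(\hat S^n):=\frac1n\sum_{t=1}^n d(\hat S_t,S_t),\qquad 0\le d\le\dmax .
\end{equation}

\begin{definition}
A pair $(R,D)$ is $(\epsilon,\delta)$-achievable if some sequence of rate-$R$ codes satisfies
\begin{equation}
\varlimsup_{n\to\infty}\Pr[\hat M\ne M]\le\epsilon,\quad
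\varlimsup_{n\to\infty}\Pr[\dist(\hat S^n)>D]\le\delta .
\end{equation}
The closure of the set of these pairs is $\mathcal R(\epsilon,\delta)$. The \emph{strong converse holds} if $\mathcal R(\epsilon,\delta)=\mathcal R(0,0)$ whenever $\epsilon+\delta<1$.
\end{definition}

\begin{definition}
The echo is \emph{overlapping} if
\begin{equation}
b:=\min_{x,s,s'}\sum_z\sqrt{W(z|x,s)W(z|x,s')}>0 .
\end{equation}
\end{definition}

A \emph{$k$-policy} is a rule that chooses $X_t$ as a function of $F^{t-1}$, for $t=1,\ldots,k$. Let $\cC_k$ be the set of pairs $(R,D)$ with
\begin{equation}\label{eq:Ck}
0\le kR\le I(A;Y^k),\qquad D\ge\E[\dist(\hat S^k)]
\end{equation}
for some random $k$-policy $A$ that is independent of the state and some estimator $\hat S^k=h(X^k,Z^k)$. Let $\cC$ be the closure of $\bigcup_k\cC_k$.

\begin{theorem}\label{th:main}
Let the state be $\beta$-mixing and the echo overlapping. Then, for every $f$ and all $\epsilon+\delta<1$,
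\begin{equation}
\mathcal R(\epsilon,\delta)=\cC .
\end{equation}
More precisely, if $(R,D)\notin\cC$, then every sequence of rate-$R$ codes satisfies
\begin{equation}\label{eq:success}
\Pr\big[\hat M=M,\ \dist(\hat S^n)\le D\big]\to0 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
For achievability, fix $A$ and $h$ as in \eqref{eq:Ck}. Give each message $N=\lfloor n/k\rfloor$ independent copies $A_1,\ldots,A_N$ of $A$. Run them in consecutive blocks, and apply $h$ to each block. Let $\mathbf Y_j$ be the outputs in block $j$. The Rx looks for a unique message whose score
\begin{equation}\label{eq:score}
\sum_{j=1}^N\log\frac{P_{Y^k|A}(\mathbf Y_j|A_j)}{P_{Y^k}(\mathbf Y_j)}
\end{equation}
exceeds $n(R+\eta)$. For a wrong message, $2^{\mathrm{score}}$ has mean one, so it passes with probability at most $2^{-n(R+\eta)}$. The blocks of the true message form a stationary ergodic sequence. Hence its score divided by $N$ tends to $I(A;Y^k)$, and the distortion tends to $\E[\dist(\hat S^k)]$. Choosing a good codebook and taking closures gives $\cC\subseteq\mathcal R(0,0)$. The converse follows from \eqref{eq:success}, which is proved in Section~\ref{sec:converse}.
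\end{IEEEproof}

\begin{corollary}\label{cor:markov}
Let the state be an irreducible aperiodic Markov chain and the echo overlapping. If $(R,D)\notin\cC$, the probability in \eqref{eq:success} decays exponentially in $n$, uniformly over codes. If the chain, $W$, and $d$ are rational, then for every rational $\eta>0$ one can compute a $k$ such that each point of $\cC$ is within $\eta$ of $\cC_k$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:markov}.
\end{IEEEproof}

Say that a system \emph{has the echo channel} $W(z|x,s)$ if its state is a pair $(S_t,B_t)$ of finite-valued variables and its echo law is $W(z|X_t,S_t)$. The component $B_t$ may enter the distortion or the output $Y_t$.

\begin{theorem}\label{th:sharp}
(a) For an echo channel $W(z|x,s)$ and any fixed $f$, the following are equivalent:
\begin{enumerate}
\item The echo channel is overlapping.
\item The strong converse holds for all systems with this echo channel and a $\beta$-mixing state.
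\item It holds for all systems with this echo channel whose state is a Markov chain with $\beta(1)=0$.
\end{enumerate}
(b) There is a system with an overlapping echo whose state is a stationary coding of an i.i.d.\ sequence, hence mixing in the sense of ergodic theory, and for which the strong converse fails for every $f$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:sharp}.
\end{IEEEproof}

\begin{remark}
Overlap enters the proof of Theorem~\ref{th:main} only through Lemma~\ref{lem:mix} below, whose left-hand side is zero for i.i.d.\ states. For such states the theorem thus holds for every echo. This recovers the rate-distortion strong converses of \cite{AWS,SW}, and covers the generalized feedback left open in \cite{SW}.
\end{remark}

\begin{remark}
Under the assumptions of Theorem~\ref{th:main}, let $C$ be the largest rate and $D_{\min}$ the least distortion in $\cC$. If $\epsilon,\delta<1\le\epsilon+\delta$, then $\mathcal R(\epsilon,\delta)=[0,C]\times[D_{\min},\infty)$. For the converse, apply \eqref{eq:success} once with $D=\dmax$, and once with $R=0$ and the best single message. For achievability, let a fraction $\epsilon$ of the messages only sense and the others only communicate.
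\end{remark}

\subsection{Auxiliary Lemmas}
The assumptions of Theorem~\ref{th:main} are in force. Let
\begin{equation}
\cG_t:=\sigma(M,S_{\le t},Y^t,Z^t).
\end{equation}
The inputs do not affect the state, so $\cG_t$ and $S_{>t}$ are independent given $S_{\le t}$. Therefore
\begin{equation}\label{eq:gap}
\big\|P_{\cG_t,S_{>t+g}}-P_{\cG_t}\times P_{S_{>t+g}}\big\|\le\beta(g).
\end{equation}
In the first two lemmas, $O$ stands for either $Z$ or $F$. Merging output letters cannot decrease $b$, so both channels have overlap at least $b$. Put
\begin{equation}
\kappa_\ell:=\inf_{g\ge1}\big\{\beta(g)+(1-b^{2g})^{\lfloor\ell/g\rfloor}\big\},
\end{equation}
and note that $\kappa_\ell\to0$.

\begin{lemma}[Mixing given the echoes]\label{lem:mix}
Let $\mathcal A$ be a $\sigma$-field with $\sigma(M,O^t)\subseteq\mathcal A\subseteq\cG_t$, and put $\cT_u:=\sigma(\mathcal A,O^u)$ for $u\ge t$. For every encoder and every $\cG_t$-measurable $V\in[0,1]$,
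\begin{equation}\label{eq:mix}
\E\Big[\big(\E[V|\cT_{t+\ell},S_{>t+\ell}]-\E[V|\cT_{t+\ell}]\big)^2\Big]\le\kappa_\ell .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $e(\cdot):=\E[\Var(V|\,\cdot\,)]$ and
\[
\gamma_u:=e(\cT_u)-e(\cT_u,S_{>u}).
\]
The left side of \eqref{eq:mix} is $\gamma_{t+\ell}$. Given $(\cT_u,S_{>u})$, the observations after time $u$ are independent of $\cG_u$. Hence, for $v\ge u$,
\begin{equation}\label{eq:ci}
\E[V|\cT_v,S_{>u}]=\E[V|\cT_u,S_{>u}].
\end{equation}
So $e(\cT_u,S_{>u})$ is nondecreasing in $u$, and $\gamma_u$ is nonincreasing.

Let $v=u+g$. Define $\cB=\sigma(\cT_u,S_{>v})$, $U=S_{u+1}^v$, $O'=O_{u+1}^v$, and $\varphi=\E[V|\cB,U]$. Given $\cB$, the variable $\varphi$ is a function $\varphi_i$ of the value $i$ of $U$, and $O'$ is the output of a channel $\Gamma(o|i)$ with input $U$. Each input symbol is determined by earlier observations. Summing over the letters of $o$ from last to first thus gives
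\[
\sum_o\sqrt{\Gamma(o|i)\Gamma(o|j)}\ge b^g\qquad\text{for all } i,j.
\]
Let $p$ and $p'$ be the laws of $U$ and $O'$ given $\cB$. Then
\begin{align}
&\E[\Var(\varphi|\cB,O')\,|\,\cB]\nonumber\\
&\quad=\frac12\sum_{i,j}p(i)p(j)(\varphi_i-\varphi_j)^2\sum_{o}\frac{\Gamma(o|i)\Gamma(o|j)}{p'(o)}\nonumber\\
&\quad\ge b^{2g}\Var(\varphi|\cB),
\end{align}
because the inner sum is at least $b^{2g}$ by the Cauchy--Schwarz inequality. By \eqref{eq:ci} and the law of total variance, taking expectations gives
\begin{equation}\label{eq:sdpi}
e(\cB,O')-e(\cB,U)\ge b^{2g}\big(e(\cB)-e(\cB,U)\big).
\end{equation}

The squared error $(V-\E[V|\cB])^2$ lies in $[0,1]$. If $S_{>v}$ were independent of $\cG_u$, its mean would be at least $e(\cT_u)$. So \eqref{eq:gap} gives $e(\cB)\ge e(\cT_u)-\beta(g)$. Now $e(\cB,U)=e(\cT_u,S_{>u})$, $e(\cB,O')=e(\cT_v,S_{>v})$, and $e(\cT_v)\le e(\cT_u)$. Hence \eqref{eq:sdpi} yields
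\[
\gamma_{u+g}\le\gamma_u-b^{2g}\big(\gamma_u-\beta(g)\big).
\]
Iterating from $\gamma_t\le1$ and using monotonicity proves the lemma.
\end{IEEEproof}

For a string $\tau=(x^\ell,o^\ell)$, let $L_\tau:=\prod_{t=1}^\ell W(o_t|x_t,S_t)$ and $p_\tau:=\E_\sP[L_\tau]$. If $p_\tau>0$, let
\begin{equation}
K_\tau(\cdot):=\E_\sP\big[L_\tau\ind\{S_{>\ell}\in\cdot\}\big]/p_\tau .
\end{equation}
This is the forecast of the future made by an observer who has seen only $\tau$.

\begin{lemma}[Forgetting the past]\label{lem:forget}
There are functions $\vartheta_\ell$ with $\theta_\ell:=\E_\sP[\vartheta_\ell(S_{\le0})]\to0$ such that the following holds for almost every past $\pi$. Run any $\ell$-policy on states drawn from $\sP(\cdot|S_{\le0}=\pi)$, and let $\tau=(X^\ell,O^\ell)$. Then $p_\tau>0$ almost surely, and
\begin{equation}\label{eq:forget}
\E\big\|P_{S_{>\ell}|\tau}-K_\tau\big\|\le\vartheta_\ell(\pi).
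\end{equation}
\end{lemma}

\begin{IEEEproof}
We first check the known fact \cite{Led} that $\sP$ is absolutely continuous with respect to $\sP_{S_{\le0}}\times\sP_{S_{>0}}$. Let $\mathcal N$ be a null set of this product. Let $\mathcal N_g$ be the set of pairs $(s_{\le0},s_{>g})$ that can be completed to a point of $\mathcal N$ by some $s^g$ with $\sP(s^g|s_{>g})>0$. Then $\mathcal N_g$ is null for $\sP_{S_{\le0}}\times\sP_{S_{>g}}$. Hence $\sP(\mathcal N)\le\sP(\mathcal N_g)\le\beta(g)$ for every $g$, and $\sP(\mathcal N)=0$.

For almost every $\pi$, the conditional law of $S_{>0}$ therefore has a density $\rho$ with respect to $\sP_{S_{>0}}$. In particular, $p_\tau>0$ almost surely. Let $\E_a$ refer to policy $a$ run on the stationary state. The left side of \eqref{eq:forget} equals
\[
\tfrac12\,\E_a\big|\E_a[\rho\,|\,\tau,S_{>\ell}]-\E_a[\rho\,|\,\tau]\big| .
\]
Let $\vartheta_\ell(\pi)\le1$ be its maximum over $a$ and over the two choices of $O$. Given $\eta>0$, choose $m$ and a function $\rho'\ge0$ of $S^m$ with $\E_\sP|\rho-\rho'|\le\eta$. Lemma~\ref{lem:mix} gives
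\begin{equation}\label{eq:theta}
\vartheta_\ell(\pi)\le\eta+(\max\rho')\sqrt{\kappa_{\ell-m}} .
\end{equation}
So $\vartheta_\ell(\pi)\to0$, and $\theta_\ell\to0$ by dominated convergence.
\end{IEEEproof}

We next define a sliding-window radar. Fix $\ell$. For $\ell<t\le n-\ell$, let $\mu_t$ be the posterior of $S_t$ obtained from the prior $\sP$ and the likelihood $\prod_{|u-t|\le\ell}W(Z_u|X_u,s_u)$. Let $\bar S_t$ minimize $\sum_s\mu_t(s)d(\cdot,s)$. Thus $\bar S_t$ is a fixed function of $(X,Z)_{t-\ell}^{t+\ell}$, which does not depend on the code. At the other times $\bar S_t$ is constant. Put
\[
\zeta_\ell:=2\dmax\big(2\theta_\ell+|\cS|\sqrt{\kappa_\ell}\big),
\]
so that $\zeta_\ell\to0$.

\begin{lemma}[A sliding window suffices]\label{lem:window}
(a) Let $\ell<t\le n-\ell$, and let $\cI$ be a $\sigma$-field that contains $\sigma(M,Z^n)$ and is contained in $\cI_t:=\sigma(\cG_{t-\ell-1},Z^n,S_{>t+\ell})$. Then
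\[
\Delta_t(\cI):=\E[d(\bar S_t,S_t)|\cI]-\min_{\hat s}\E[d(\hat s,S_t)|\cI]
\]
is nonnegative and has mean at most $\zeta_\ell$.

(b) Uniformly over all codes, as $n\to\infty$,
\begin{equation}
\E\big[\big(\dist(\bar S^n)-\dist(\hat S^n)\big)^+\big]\le\zeta_\ell+o(1).
\end{equation}
\end{lemma}

\begin{IEEEproof}
(a) We have $0\le\Delta_t(\cI)\le2\dmax\|P_{S_t|\cI}-\mu_t\|$. By Jensen's inequality it suffices to bound the mean of this distance for $\cI=\cI_t$. Put $\cT_u=\sigma(\cG_{t-\ell-1},Z^u)$. By \eqref{eq:ci} and Lemma~\ref{lem:mix},
\[
\E\|P_{S_t|\cI_t}-P_{S_t|\cT_{t+\ell}}\|\le|\cS|\sqrt{\kappa_\ell}.
\]
Given $\cG_{t-\ell-1}$, the encoder runs a fixed policy, so Lemma~\ref{lem:forget} applies with $\tau=(X,Z)_{t-\ell}^{t-1}$. Replace the law of $S_{\ge t}$ given $\cT_{t-1}$ by $K_\tau$. This changes the joint law of $(\cT_{t+\ell},S_t)$ by at most $\theta_\ell$, and it turns the posterior of $S_t$ into $\mu_t$. By the triangle inequality, $\E\|P_{S_t|\cT_{t+\ell}}-\mu_t\|\le2\theta_\ell$.

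(b) Now let $\cT_u=\sigma(M,Z^u)$ and $\xi_t=d(\bar S_t,S_t)-d(\hat S_t,S_t)$. For $\ell<t\le n-\ell$ we have $\E[\xi_t|\cT_n]\le\Delta_t(\cT_n)$. By (a), it remains to show that $\frac1n\sum_t\xi_t$ concentrates given $\cT_n$.

Let $V=\ind\{S_t=s\}$ and $V'=\ind\{S_u=s'\}$ with $t+j<u\le n$. By \eqref{eq:ci}, $\Cov(V,V'|\cT_n)$ does not change if $V$ is replaced by
\[
\E[V|\cT_{t+j},S_{>t+j}]-\E[V|\cT_{t+j}].
\]
So Lemma~\ref{lem:mix} gives $\E|\Cov(V,V'|\cT_n)|\le\sqrt{\kappa_j}$. Given $\cT_n$, each $\xi_t$ is a function of $S_t$ bounded by $\dmax$ in absolute value. Therefore
\[
\E\Var\Big(\frac1n\sum_t\xi_t\Big|\cT_n\Big)\le\dmax^2\Big(\frac{2j+1}{n}+|\cS|^2\sqrt{\kappa_j}\Big).
\]
This vanishes for $j=\lfloor\sqrt n\rfloor$.
\end{IEEEproof}

An \emph{informed block} of length $k$ is specified by a joint law of a past $\Pi$ and a $k$-policy $A$. Given $(\Pi,A)$, the states $S_{>0}$ are drawn from $\sP(\cdot|S_{\le0}=\Pi)$ and $A$ is run. Unlike in \eqref{eq:Ck}, the policy may thus depend on the state. The block is \emph{$c$-dominated} if the law of $\Pi$ is at most $\sP_{S_{\le0}}/c$. A star marks quantities computed in an informed block.

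\begin{lemma}[Simulating an informed block]\label{lem:sim}
For all $c,\eta>0$ there are integers $m,r,w$ with the following property. Take any $c$-dominated informed block of any length $k>m$, and put $\bar A=(A,X^m,F^m)$. One can assign a $(k+w)$-policy to each value of $\bar A$ so that the following holds when $\bar A$ is drawn from $P^\star_{\bar A}$ \emph{independently of the state} and its policy is run. There is a random interval of $k-m$ times, with at most $r$ possible positions, whose symbols $(S',X',Y',Z')$ satisfy
\begin{equation}\label{eq:sim}
\big\|P_{\bar AS'X'Y'Z'}-P^\star_{\bar A\,(S,X,Y,Z)_{m+1}^k}\big\|\le\eta .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Take $O=F$ and choose $m$ with $\theta_m/c\le\eta/2$. Let $p$ be the least positive value of $p_\tau$ over strings $\tau$ of length $m$. Choose $r$ and then $g$ such that $(1-p)^r+r^2\beta(g)\le\eta/2$. Put $w=r(g+m)$.

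Write $\bar A=(A,\tau)$. By Lemma~\ref{lem:forget} and domination, in the informed block the law of $S_{>m}$ given $\bar A$ is at mean distance at most $\eta/2$ from $K_\tau$.

The policy assigned to $(a,\tau)$ makes up to $r$ trials. A trial sends $g$ fixed symbols and then the $m$ inputs listed in $\tau$. It succeeds if these $m$ inputs return the feedback listed in $\tau$. After the first success, or after trial $r$ if all fail, the Tx runs steps $m+1,\ldots,k$ of $a$ as if the first $m$ steps had produced $\tau$. These steps form the interval. The Tx then pads to length $k+w$.

Let $u_i$ be the probability that the first $i-1$ trials fail. By \eqref{eq:gap}, $u_{i+1}\ge u_i(1-p_\tau)-\beta(g)$, and so
\[
u_i\ge(1-p_\tau)^{i-1}-(i-1)\beta(g).
\]
Let $\mathcal E$ be a measurable set of futures. Again by \eqref{eq:gap}, the probability that trial $i$ is the first success and that the states after it lie in $\mathcal E$ is at least $u_ip_\tau K_\tau(\mathcal E)-\beta(g)$. The sum over $i\le r$ is at least
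\[
K_\tau(\mathcal E)-(1-p)^r-r^2\beta(g).
\]
Thus, given $\bar A$, the law of the states from the start of the interval is within $\eta/2$ of $K_\tau$. Given $\bar A$ and these states, both systems generate the remaining variables in \eqref{eq:sim} in the same way.
\end{IEEEproof}

\subsection{Strong Converse Proof}\label{sec:converse}
Suppose that the probability in \eqref{eq:success} is at least $c>0$ for infinitely many $n$, and consider only these $n$. We show that $(R,D)\in\cC$. Fix $\eta>0$ and $\ell$, take $m,r,w$ from Lemma~\ref{lem:sim}, and fix $k>m+2\ell$. Terms $o(1)$ vanish as $n\to\infty$ with these parameters fixed.

\medskip
\textbf{Change of Measure:}
Let $\tilde P$ be the law $P$ of the system conditioned on the event in \eqref{eq:success}, so that $\tilde P\le P/c$. A tilde marks quantities under $\tilde P$. Cut time into $N=\lfloor n/k\rfloor$ blocks and a remainder. Let $\Omega_j=(\mathbf S_j,\mathbf X_j,\mathbf Y_j,\mathbf Z_j)$ be the symbols of block $j$, and put $\cG^j=\cG_{(j-1)k}$. This $\sigma$-field determines the past $\Pi_j=S_{\le(j-1)k}$ and the policy $A_j$ that the encoder runs in block $j$.

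Let $J$ be uniform on $\{1,\ldots,N\}$ and independent of everything else. Define an informed block by giving $(\Pi,A)$ the law of $(\Pi_J,A_J)$ under $\tilde P$. By stationarity it is $c$-dominated. The conditional law $P_{\Omega_j|\cG^j}$ is exactly the law of the informed block given $(\Pi,A)=(\Pi_j,A_j)$. Since $D(\tilde P\|P)\le\log(1/c)$, the chain rule and Pinsker's inequality give
\begin{equation}\label{eq:pinsker}
\frac1N\sum_{j=1}^N\tilde\E\big\|\tilde P_{\Omega_j|\cG^j}-P_{\Omega_j|\cG^j}\big\|\le\sqrt{\frac{\log(1/c)}{N}}=o(1).
\end{equation}
In particular, the law of $(A_J,\Omega_J)$ under $\tilde P$ is within $o(1)$ of its counterpart in the informed block.

\medskip
\textbf{Proof of Channel Coding Bound:}
Put
\[
\iota_k:=I_\sP(S_{\le0};S^k)=H_\sP(S^k)-kH_\sP(S_1|S_{\le0}).
\]
By stationarity, $\iota_k/k\to0$. Data processing and domination give
\begin{align}
I^\star(\Pi;Y^k|A)&\le I^\star(\Pi,A;S^k)=I^\star(\Pi;S^k)\nonumber\\
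&\le\E^\star D(\sP_{S^k|\Pi}\|\sP_{S^k})\le\iota_k/c .
\end{align}
By \eqref{eq:pinsker} and uniform continuity of entropy on the fixed alphabet $\cY^k$,
\begin{align}
\tfrac1N\tilde H(Y^n)&\le\tilde H(\mathbf Y_J)+o(1)=H^\star(Y^k)+o(1),\\
\tfrac1N\tilde H(Y^n|M)&\ge\tfrac1N\textstyle\sum_j\tilde H(\mathbf Y_j|\cG^j)\nonumber\\
&=H^\star(Y^k|\Pi,A)+o(1)\nonumber\\
&\ge H^\star(Y^k|A)-\iota_k/c+o(1).\label{eq:condent}
\end{align}
Under $\tilde P$, the message is a function of $Y^n$, and each message has probability at most $2^{-nR}/c$. So $\tilde I(M;Y^n)\ge nR-\log(1/c)$, and
\begin{equation}\label{eq:rate}
kR\le I^\star(A;Y^k)+\iota_k/c+o(1).
\end{equation}
Up to here we have used only stationarity, $\tilde P\le P/c$, and $\tilde P[\hat M=M]=1$.

\medskip
\textbf{Proof of Distortion Bound:}
Under $\tilde P$ we have $\dist(\hat S^n)\le D$ almost surely. Lemma~\ref{lem:window}(b) and $\tilde P\le P/c$ give
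\begin{equation}\label{eq:tildedist}
\tilde\E[\dist(\bar S^n)]\le D+\zeta_\ell/c+o(1).
\end{equation}
Keep only the times whose window lies inside one block. Their distortion is a fixed function of that block. Hence, by \eqref{eq:pinsker},
\begin{equation}\label{eq:dist}
\E^\star\sum_{t=\ell+1}^{k-\ell}d(\bar S_t,S_t)\le k(D+\zeta_\ell/c)+o(1).
\end{equation}

\medskip
\textbf{Removal of the Side Information:}
Fix $n$ so large that the terms $o(1)$ in \eqref{eq:rate} and \eqref{eq:dist} are at most one. Apply Lemma~\ref{lem:sim} to the resulting informed block. The position of the interval has entropy at most $\log r$. By \eqref{eq:fano}, \eqref{eq:sim}, and \eqref{eq:rate},
\begin{align}
I(\bar A;Y^{k+w})&\ge I(\bar A;Y')-\log r\nonumber\\
&\ge I^\star(\bar A;Y_{m+1}^k)-2\eta k\log|\cY|-\log(4r)\nonumber\\
&\ge kR-\frac{\iota_k}{c}-(2\eta k+m)\log|\cY|-\log(8r).\label{eq:finalR}
\end{align}
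The outputs depend on $\bar A$ only through its assigned policy. So the left side is a mutual information of the kind allowed in \eqref{eq:Ck}.

Use the sliding-window radar on the $k+w$ symbols. For all but $w+m+2\ell$ times, the window lies inside the interval. By \eqref{eq:sim} and \eqref{eq:dist}, the expected total distortion is at most
\begin{equation}\label{eq:finalD}
k(D+\zeta_\ell/c+\eta\dmax)+(w+m+2\ell)\dmax+1 .
\end{equation}
The integers $m,r,w$ do not depend on $k$. Divide \eqref{eq:finalR} and \eqref{eq:finalD} by $k+w$ and let $k\to\infty$. This gives
\[
\big((R-2\eta\log|\cY|)^+,\ D+\zeta_\ell/c+\eta\dmax\big)\in\cC .
\]
Letting $\eta\to0$ and $\ell\to\infty$ shows that $(R,D)\in\cC$, which proves Theorem~\ref{th:main}.

\section{Mixing State and Stein's Exponent as a Sensing Measure}\label{sec:stein}
The law of the state now depends on a hypothesis $\cH\in\{0,1\}$. Under $\cH=0$ it is the stationary law $\sP$. Under $\cH=1$ it is the law $\sQ$ of a stationary Markov chain whose transition probabilities are all at least some $q>0$. The radar outputs $\hat\cH=h^{(n)}(X^n,Z^n)$, and we write
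\[
p_{\rm FA}=\Pr[\hat\cH=1|\cH=0],\qquad p_{\rm MD}=\Pr[\hat\cH=0|\cH=1].
\]

\begin{definition}
A pair $(R,E)$ of nonnegative numbers is $(\epsilon,\delta)$-achievable if some sequence of rate-$R$ codes has $\varlimsup\Pr[\hat M\ne M]\le\epsilon$ under each hypothesis, and
\begin{equation}
\varlimsup_{n\to\infty}p_{\rm FA}\le\delta,\qquad\varliminf_{n\to\infty}-\frac1n\log p_{\rm MD}\ge E .
\end{equation}
The closure of the set of these pairs is $\mathcal R_{\rm St}(\epsilon,\delta)$.
\end{definition}

Put $\sP(z^k\|x^k):=\E_\sP\prod_{t=1}^kW(z_t|x_t,S_t)$, and define $\sQ(z^k\|x^k)$ likewise. The hypotheses are \emph{distinguishable} if these two functions differ for some $k$. For a random $k$-policy $A$ that is independent of the state, let
\begin{equation}
\Phi(A):=\E_\sP\Big[\log\frac{\sP(Z^k\|X^k)}{\sQ(Z^k\|X^k)}\Big].
\end{equation}
Let $C_\sQ:=\sup_{k,A}I_\sQ(A;Y^k)/k$. Recall that $\sP$ is \emph{weakly mixing} if, for every string $s^k$,
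\begin{equation}\label{eq:weak}
\frac1n\sum_{t=1}^n\big|\Cov\big(\ind\{S^k=s^k\},\ind\{S_{t+1}^{t+k}=s^k\}\big)\big|\to0 .
\end{equation}
Every $\beta$-mixing process is weakly mixing.

\begin{theorem}\label{th:stein}
In both cases below, $\mathcal R_{\rm St}(\epsilon,\delta)$ is the closure of the set of nonnegative pairs that satisfy, for some $k$ and some random $k$-policy $A$ independent of the state,
\begin{equation}\label{eq:stein}
kR\le I_\sP(A;Y^k),\qquad kE\le\big(\Phi(A)-\log(1/q)\big)^+,
\end{equation}
together with one further constraint.

(a) Let $f$ be constant, $\sP$ weakly mixing, and $2\epsilon+\delta<1$. The further constraint is $kR\le I_\sQ(A;Y^k)$.

(b) Let $f$ be the identity, $\sP$ $\beta$-mixing, the echo overlapping, the hypotheses distinguishable, and $\epsilon+\delta<1$. The further constraint is $R\le C_\sQ$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:stein}.
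\end{IEEEproof}

For i.i.d.\ states, \cite[Th.~2]{AWS} states the bi-static strong converse for all $\epsilon+\delta<1$. The next example shows that the range in (a) cannot be enlarged, even for such states. The cause is the known behavior of compound channels under average error \cite{AW}: the two hypotheses may sacrifice different messages. The bound $1/2$ on the average decoding error in \cite{IZS} is consistent with this.

\begin{example}
Let the $S_t$ be i.i.d.\ bits that equal $\cH$ with probability $3/4$. The inputs are a probe and four data symbols $(i,v)\in\{0,1\}^2$. The probe gives $Z=S$ and a fair coin $Y$. A data symbol gives a constant $Z$. It gives $Y=v$ if $S=i$, and a fair coin otherwise. Let $C_+>C_-$ be the capacities of the binary symmetric channels with crossover probabilities $1/8$ and $3/8$. Put $\bar C=(C_++C_-)/2$ and $E_0=D(\sP_{S_1}\|\sQ_{S_1})$.

If $A$ contains $k'$ probes on average, then $\Phi(A)=k'E_0$ and $I_\sP(A;Y^k)+I_\sQ(A;Y^k)\le2\bar C(k-k')$. So the region in (a) satisfies $R/\bar C+E/E_0\le1$.

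Now let $2\epsilon+\delta\ge1$. For each $i$, let a fraction $\min\{\epsilon,1/2\}$ of the messages use the symbols $(i,\cdot)$ for a fraction $\bar C/C_+$ of the time, and the probe otherwise. With random bits $v$ and any rate below $\bar C$, these messages are decoded reliably under $\cH=i$. For them the radar uses Stein's test. The remaining messages, a fraction at most $\delta$, use $(0,\cdot)$ and $(1,\cdot)$ for half of the time each. They are decoded reliably under both hypotheses, and for them the radar declares $\hat\cH=1$. Hence $\big(\bar C,(1-\bar C/C_+)E_0\big)$ lies in $\mathcal R_{\rm St}(\epsilon,\delta)$, but not in the region in (a).
\end{example}

\section{Conclusion and Future Directions}
For finite alphabets, an echo channel guarantees the rate-distortion strong converse for all $\beta$-mixing systems exactly when no input separates two states with certainty. The criterion is the same with and without feedback. It classifies echo channels rather than single systems: a non-overlapping echo can be harmless for a particular state, such as an i.i.d.\ one.

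Several questions remain. We do not know whether $\alpha$-mixing of the state suffices in Theorem~\ref{th:main}. Our proofs do not cover continuous alphabets, or states that are driven by the inputs. It would also be useful to know for which Markov models the multi-letter regions have a simpler form.

\appendices

\section{Proof of Corollary~\ref{cor:markov}}\label{app:markov}
Let $p_{\min}$ be the least stationary probability of the chain. Suppose that the probability in \eqref{eq:success} is $c_n=2^{-o(n)}$ along a subsequence. We show that $(R,D)\in\cC$ by revisiting the three places where Section~\ref{sec:converse} uses $c$.

First, $\log(1/c_n)=o(n)$. This suffices for \eqref{eq:pinsker} and for the lower bound on $\tilde I(M;Y^n)$.

Second, the future depends on $\Pi$ only through its last symbol. We may therefore redraw the rest of $\Pi$ from $\sP$, given that symbol. The informed block is then $p_{\min}$-dominated, and $p_{\min}$ replaces $c$ in \eqref{eq:rate} and in Lemma~\ref{lem:sim}.

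Third, we need a substitute for \eqref{eq:tildedist}. Let
\[
\cI=\sigma(M,Z^n,S_0,S_k,\ldots,S_{Nk}).
\]
Given $\cI$, the posterior of the states is proportional to $\prod_t\sP(s_t|s_{t-1})W(Z_t|X_t,s_t)$. So the blocks are conditionally independent. The posterior of block $j$ depends only on $(S_{(j-1)k},S_{jk},\mathbf X_j,\mathbf Z_j)$.

Let $\Delta^j$ and $\xi^j$ be the sums of $\Delta_t(\cI)$ and of $d(\bar S_t,S_t)-d(\hat S_t,S_t)$ over $(j-1)k+\ell<t<jk-\ell$. Given $\cI$, the $\xi^j$ are independent and bounded, with means at most $\Delta^j$. Each $\Delta^j$ lies in $[0,k\dmax]$ and is $\cG^{j+1}$-measurable. Its mean given $\cG^j$ depends only on $(S_{(j-1)k},A_j)$. For a fixed policy and a stationary initial state, this mean is at most $k\zeta_\ell$, by Lemma~\ref{lem:window}(a) applied to a single block. Hence
\[
\E[\Delta^j|\cG^j]\le k\zeta_\ell/p_{\min}.
\]
By the inequalities of Hoeffding and Azuma,
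\[
\sum_j\xi^j\le\sum_j\Delta^j+N\le Nk\zeta_\ell/p_{\min}+2N
\]
outside an event whose probability is exponentially small in $n$, uniformly over codes. Since $c_n=2^{-o(n)}$, this event has vanishing probability under $\tilde P$. Therefore
\[
\tilde\E[\dist(\bar S^n)]\le D+\frac{\zeta_\ell}{p_{\min}}+\frac{2+(2\ell+1)\dmax}{k}+o(1).
\]
The extra term vanishes as $k\to\infty$, and the rest of the proof is unchanged.

For the last claim, note that every point of $\cC$ is a limit of $(0,0)$-achievable pairs. For these pairs, \eqref{eq:finalR} and \eqref{eq:finalD} hold with $c=1/2$ and every $k>m+2\ell$. It thus suffices to bound their error terms effectively. The numbers $\beta(g)$, $b$, and $p$ are computable, and $\iota_k\le\log|\cS|$. The density in Lemma~\ref{lem:forget} is a function of $S_1$ bounded by $1/p_{\min}$. So \eqref{eq:theta} gives $\theta_\ell\le\sqrt{\kappa_{\ell-1}}/p_{\min}$. Suitable $\ell,m,r,w$, and then $k$, can therefore be computed.

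\section{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}
In both examples the radar estimates one bit of the state under Hamming distortion. In both, complementing this bit at all times preserves its joint law with $(M,X^n,Z^n)$. So $\dist(\hat S^n)$ and $1-\dist(\hat S^n)$ have the same law for every code. Consequently,
\begin{equation}\label{eq:half}
\delta<1/2\ \text{ and }\ (R,D)\in\mathcal R(\epsilon,\delta)\quad\Longrightarrow\quad D\ge1/2 .
\end{equation}

\textbf{Proof of Part (a):}
A state component that does not affect the echo leaves $b$ unchanged. So 1) implies 2) by Theorem~\ref{th:main}, and 2) clearly implies 3).

Suppose that 1) fails. Then $W(\cdot|x,s_0)$ and $W(\cdot|x,s_1)$ have disjoint supports for some $x,s_0,s_1$. Let the $B_t$ be i.i.d.\ fair bits and put $S_t=s_{B_t\oplus B_{t-1}}$. The state $(S_t,B_t)$ is a Markov chain with $\beta(1)=0$. The radar estimates $B_t$, so \eqref{eq:half} applies. If the Tx always sends $x$, the radar learns every $B_t\oplus B_{t-1}$. By guessing that $B_0=0$, it obtains zero distortion with probability $1/2$. Hence the pair $(0,0)$ lies in $\mathcal R(0,1/2)$, and 3) fails.

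\medskip
\textbf{Proof of Part (b):}
Let $B^{(1)},B^{(2)},\ldots$ be independent stationary binary Markov chains. At each time, $B^{(i)}$ is redrawn by a fair coin with probability $\alpha_i=16^{-i}/100$, and otherwise keeps its value. Let the $U_t$ be independent fair bits. Define
\begin{align*}
\Lambda_t&=\min\{i\ge1:U_{t-i+1}=1\},\\
V_t&=B_t^{(\Lambda_t)}\oplus B_t^{(\Lambda_t+1)},\qquad S_t=(B_t^{(1)},U_t,V_t).
\end{align*}
Each $B_t^{(i)}$ equals the coin tossed at its latest redraw. So $S$ is a stationary coding of the i.i.d.\ sequence formed by the coins, the redraw indicators, and the $U_t$. For every input, the echo is $(U_t,V_t)$ with probability $1/2$ and an erasure otherwise. It is thus overlapping. The radar estimates $B_t^{(1)}$. Complementing all chains leaves $(U,V)$ unchanged, so \eqref{eq:half} applies.

Extend the erasures to all integer times. Call $u$ an \emph{$i$-sample} if $\Lambda_u=i$ and the echoes at times $u-i+1,\ldots,u$ are not erased. This has probability $4^{-i}$, independently of the chains and independently over disjoint windows. The radar recognizes every $i$-sample $u\ge i$. Let $G$ be the time from the latest $i$-sample to $t$. Looking back over disjoint windows of length $i$ shows that $\E[G+i]\le i4^i$.

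At time $t$, the radar estimates $B_t^{(i)}\oplus B_t^{(i+1)}$ by $V_u$, where $u\le t$ is the latest $i$-sample it has recognized, and by $0$ if there is none. This can be wrong only if $G+i>t$, or if one of the two chains was redrawn after the sample. The expected fraction of wrong times in $\{1,\ldots,n\}$ is thus at most $i4^i(1/n+2\alpha_i)$.

Let $i_n=\lceil\log_8n\rceil$. The radar outputs the modulo-two sum of its estimates for $i<i_n$. When they are all right, this sum is $B_t^{(1)}\oplus B_t^{(i_n)}$. The expected fraction of times at which this fails is at most
\[
\sum_{i<i_n}i4^i\Big(\frac1n+2\alpha_i\Big)\le\frac{8}{900}+o(1).
\]
By Markov's inequality, for large $n$ the fraction exceeds $0.1$ with probability at most $0.1$. Since $n\alpha_{i_n}\to0$, the chain $B^{(i_n)}$ is zero throughout the block with probability tending to $1/2$. Hence $(0,0.1)\in\mathcal R(0,0.6)$, and the strong converse fails by \eqref{eq:half}.

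\section{Proof of Theorem~\ref{th:stein}}\label{app:stein}
Put $\lambda(x^k,z^k):=-\log\sQ(z^k\|x^k)$. Only strings in which each pair $(x_t,z_t)$ is possible under some state can occur. On these strings $\lambda$ has three properties:
\begin{enumerate}
\item $0\le\lambda(x^k,z^k)\le k\lambda_0$, where $\lambda_0=-\log(qW_{\min})$ and $W_{\min}$ is the least positive value of $W(z|x,s)$.
\item If a string is cut in two, its value of $\lambda$ differs from the sum of the two values by at most $\log(1/q)$. This holds because $q\le\sQ(s'|s)/\sQ(s')\le1/q$.
\item Passing to a contiguous substring cannot increase $\lambda$.
\end{enumerate}
Note also that $\Phi(A)=\E_\sP[\lambda(X^k,Z^k)]-H_\sP(Z^k|A)$. Let $P_i$ be the law of the system under $\cH=i$.

\medskip
\textbf{Achievability:}
For (a), use the random code from the proof of Theorem~\ref{th:main}. The Rx accepts a message if its score \eqref{eq:score} passes the threshold when computed under $\sP$ or under $\sQ$. Weak mixing makes the sequence of blocks ergodic, so the earlier analysis applies. If $E=0$, the radar always declares $0$. Otherwise it declares $0$ when
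\[
T:=\sum_{j=1}^N\log\frac{\sP(\mathbf Z_j\|\mathbf X_j)}{\sQ(\mathbf Z_j\|\mathbf X_j)}\ge nE+N\log(1/q).
\]
By property 2), $\E_{P_1}[2^T]\le q^{-N}$ for every encoder, adaptive or not. So $p_{\rm MD}\le2^{-nE}$. Under $P_0$ we have $T/N\to\Phi(A)$. So $p_{\rm FA}\to0$ if $kE<\Phi(A)-\log(1/q)$.

For (b), the Tx first sends $\lfloor\sqrt n\rfloor$ copies of an input string whose echo law differs under $\sP$ and $\sQ$. By the ergodic theorem, it identifies $\cH$ with probability tending to one. If it finds $\cH=0$, it continues with a random code built from $A$. Otherwise it uses an independent random code that approaches $C_\sQ$ under $\sQ$. The Rx searches both codes. The radar applies the test above to the symbols after the training phase.

\medskip
\textbf{Expurgation and Change of Measure:}
For the converse in (b), let $\tilde P_0$ be $P_0$ conditioned on $\{\hat M=M,\hat\cH=0\}$. For large $n$, $\tilde P_0\le P_0/c$ with $c=(1-\epsilon-\delta)/2$.

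For the converse in (a), choose $\nu\in(0,1)$ with $2\epsilon+\delta<(1-\nu)^2$. For each message, add its two decoding-error probabilities and its false-alarm probability. By Markov's inequality, for large $n$ this sum is at most $1-\nu$ for at least a fraction $\nu$ of the messages. Under both $\tilde P_0$ and $\tilde P_1$, let $M$ be uniform on these messages. Given $M$, let $\tilde P_0$ be $P_0$ conditioned on $\{\hat M=M,\hat\cH=0\}$, and let $\tilde P_1$ be $P_1$ conditioned on $\{\hat M=M\}$. Then $\tilde P_i\le P_i/c$ with $c=\nu^2$.

For fixed $k$, each of these measures defines a $c$-dominated informed block as in Section~\ref{sec:converse}. It satisfies \eqref{eq:rate}, with $\sQ$ in place of $\sP$ in the case of $\tilde P_1$.

\medskip
\textbf{Proof of Stein's Exponent:}
In this paragraph, tildes and stars refer to $\tilde P_0$. Under this measure $\hat\cH=0$ almost surely. By data processing,
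\begin{align*}
-\log p_{\rm MD}&\le D\big((\tilde P_0)_{MZ^n}\big\|(P_1)_{MZ^n}\big)\\
&\le\log(1/c)+\tilde\E[\lambda(X^n,Z^n)]-\tilde H(Z^n|M).
\end{align*}
Split $\lambda$ into blocks by property 2), and use \eqref{eq:pinsker}. Inequality \eqref{eq:condent} holds with $Z$ in place of $Y$, by the same proof. We obtain
\begin{equation}\label{eq:exp}
kE\le\E^\star[\lambda(X^k,Z^k)]-H^\star(Z^k|A)+\frac{\iota_k}{c}+\log\frac1q+o(1).
\end{equation}

\medskip
\textbf{Removal of the Side Information in (a):}
Here $A_j$ is an input string determined by $M$. So $A$ has the same law in the two informed blocks. Under $P_0$ the message is independent of the state. By \eqref{eq:weak}, for all $a$ and $s^k$,
\[
\frac1N\sum_{j=1}^N\ind\{A_j=a\}\big(\ind\{\mathbf S_j=s^k\}-\sP(s^k)\big)\to0
\]
in $L^2(P_0)$, hence also in $L^1(\tilde P_0)$. The same holds for $P_1$ and $\sQ$. By \eqref{eq:pinsker}, the law of $(A,S^k)$ in the two informed blocks is thus within $o(1)$ of $P_A\times\sP_{S^k}$ and $P_A\times\sQ_{S^k}$, respectively.

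The starred terms in \eqref{eq:rate} and \eqref{eq:exp} are uniformly continuous functions of this law, which lives on a fixed finite set. Hence, for each $k$, some $A$ independent of the state satisfies
\begin{align*}
kR&\le\min\{I_\sP(A;Y^k),I_\sQ(A;Y^k)\}+o(k),\\
kE&\le\Phi(A)+o(k).
\end{align*}
Letting $k\to\infty$ proves the converse in (a).

\medskip
\textbf{Removal of the Side Information in (b):}
Theorem~\ref{th:main}, applied to $\sQ$ with $d\equiv0$, gives $R\le C_\sQ$. Apply Lemma~\ref{lem:sim} to the informed block of $\tilde P_0$. The resulting policy satisfies \eqref{eq:finalR} under $\sP$. By properties 1)--3), \eqref{eq:sim}, and \eqref{eq:fano},
\begin{align*}
\E[\lambda(X^{k+w},Z^{k+w})]&\ge\E[\lambda(X',Z')]\\
&\ge\E^\star[\lambda(X^k,Z^k)]-\eta k\lambda_0-O(1),\\
H(Z^{k+w}|\bar A)&\le H(Z'|\bar A)+O(1)\\
&\le H^\star(Z^k|A)+\eta k\log|\cZ|+O(1),
\end{align*}
where the terms $O(1)$ do not depend on $k$. By \eqref{eq:exp}, this policy has
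\[
\Phi\ge k\big(E-\eta\lambda_0-\eta\log|\cZ|\big)-o(k).
\]
Letting $k\to\infty$ and then $\eta\to0$ proves the converse in (b).

\end{document}
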